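# WEAK REGULARITY AND THE CHAIN RULE ALONG ARCS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally Lipschitzian function is weakly regular, in the sense of Ward and Borwein, if its upper Dini derivatives equal its Clarke derivatives. Such a function is known to be path differentiable: its Clarke subgradients obey the chain rule along every Lipschitzian arc. This paper proves a converse. A locally Lipschitzian function $f$ on an open subset of $\mathbf R^n$ is path differentiable if and only if $f(x)=\min_y\phi(x,y)$, where $y$ is one real variable, $\phi$ is locally Lipschitzian and weakly regular, and a minimizer can be chosen as a locally Lipschitzian function of $x$. Every conservative field for $f$ is contained in a section of the Clarke subgradient of some such $\phi$. A counterpart for closed sets follows. For $n\ge2$ the minimization cannot be replaced by finite sums, or by composition with Lipschitzian directionally differentiable functions. For Lipschitzian functions on a bounded interval, three summands suffice.

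**Key words.** Clarke subgradient, Ursescu derivative, weak regularity, path differentiable function, conservative field, value function

**AMS subject classifications.** Primary 49J52; secondary 26B05, 52A20, 90C31.

## 1. Introduction

Let $U\subset\mathbf R^n$ be open and let $f:U\to\mathbf R$ be locally Lipschitzian, with Clarke subgradient $\partial f$. The upper subderivative and the Ursescu derivative of $f$ are then

$$f^\uparrow(x;v)=\max_{p\in\partial f(x)}\langle p,v\rangle,\qquad f_\square(x;v)=\limsup_{t\downarrow0}\frac{f(x+tv)-f(x)}t .$$

Always $f_\square\le f^\uparrow$.

**DEFINITION 1.1** ([14, Def. 6.3]). The function $f$ is *weakly regular* if $f_\square(x;v)=f^\uparrow(x;v)$ for all $x\in U$ and $v\in\mathbf R^n$. It is *regular* if, in addition, the upper limit defining $f_\square$ is always a limit.

Ward and Borwein introduced weak regularity to relax the hypotheses for equality in their sum and chain rules [14, Props. 6.4, 6.5]. The property is also called pseudoregularity. Another kind of exactness has since become central to the subject. By an *arc* we mean a Lipschitzian map on $[0,1]$. By a *field* we mean a locally bounded map $D:U\rightrightarrows\mathbf R^n$ with nonempty values and relatively closed graph.

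**DEFINITION 1.2** ([3]). A field $D$ is *conservative* for $f$ if, for every arc $\gamma$ in $U$ and almost every $t$,

$$(f\circ\gamma)'(t)=\langle p,\gamma'(t)\rangle\quad\text{for all }p\in D(\gamma(t)).\tag{1.1}$$

The function $f$ is *path differentiable* if it has a conservative field.

If $D$ is conservative for $f$, then $D=\{\nabla f\}$ almost everywhere and $\partial f\subset\operatorname{conv}D$ [3, Thm. 1, Cor. 1]. In particular, $\partial f$ is then conservative. This class of functions goes back to Valadier [13] and to Borwein and Moors [4]. Identity (1.1) underlies the convergence theory of the stochastic subgradient method [6] and the calculus of nonsmooth automatic differentiation [3].

Weak regularity is one of several sufficient conditions for path differentiability [4]. Others are semismoothness [4], stratifiability [6] and piecewise smoothness [12]. It looks quite special, since it fails for $-|x|$. We show that it accounts for every path differentiable function once one auxiliary variable is allowed. Precisely, $f$ is path differentiable if and only if

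$$f(x)=\min_y\phi(x,y)=\phi(x,h(x))\qquad(x\in U)\tag{1.2}$$

for some locally Lipschitzian $h:U\to\mathbf R$ and some locally Lipschitzian, weakly regular $\phi:U\times\mathbf R\to\mathbf R$. The usual estimate for the subgradient of such a value function is

$$S(x):=\{p\mid(p,0)\in\partial\phi(x,h(x))\}.\tag{1.3}$$

Given any conservative field $D$ for $f$, we can arrange that $S(x)$ contains $D(x)$ and has the same affine hull, at every $x$. A condition imposed almost everywhere on all arcs is thus reduced to a pointwise equality of two directional derivatives.

In our construction $\partial\phi(x,h(x))$ is a slanted cylinder. We secure weak regularity by making its extreme points appear as slopes of $\phi$ at arbitrarily small scales. Producing one such slope tilts the cylinders at nearby points, and the tilted cylinders must fit, up to summable errors, inside the earlier ones. The key step is a lemma on nested convex sets. It shows that this can be repeated indefinitely while the heights of the cylinders stay bounded away from zero.

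Section 2 contains the easy implication and two approximation lemmas. The main theorem is proved in § 3 and applied to closed sets in § 4. In § 5 we show that algebraic operations cannot take the place of the auxiliary variable when $n\ge2$.

The closest structure theorem known to us is that of Lewis and Tian [7], who describe semialgebraic conservative fields through Whitney stratifications. Pauwels [9] studies formulae of the type (1.3) for definable functions. We assume no stratification. Building a function from smooth pieces on widely separated scales is a standard method in work on the converse of Rademacher's theorem; see Alberti and Marchese [1] and especially Maleva and Preiss [8]. Duality with measures whose divergence is a measure, which we use in Lemma 2.3, serves a similar purpose in [2].

## 2. Preliminaries

We write $B$ for the closed unit ball and $\sigma_K$ for the support function of a set $K$. Continuity of maps with compact convex values refers to the Hausdorff metric. Smooth means $C^\infty$, and a *gauge* is a positive continuous function. Partitions of unity are continuous and locally finite. They give the following facts:

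- A positive function that is locally bounded away from zero majorizes a gauge.
- A continuous function can be approximated within any gauge by a smooth function.
- For each gauge $\varepsilon$ there is a smooth gauge $\tau$ with $\tau+|\nabla\tau|\le\varepsilon$.

We also use the following consequence of weak* convergence of gradients. If $\Psi$ is continuous with compact convex values, then the property

$$g\text{ is locally Lipschitzian and }\nabla g\in\Psi\text{ almost everywhere}\tag{2.1}$$

is preserved under locally uniform limits.

**PROPOSITION 2.1.** *Let $m\ge0$, and let $\phi:U\times\mathbf R^m\to\mathbf R$ and $h:U\to\mathbf R^m$ be locally Lipschitzian. Suppose that $\phi$ is weakly regular and that (1.2) holds. Then the map $S$ in (1.3) is a conservative field for $f$, and $\partial f\subset S$.*

*Proof.* The map $S$ is locally bounded, with closed graph and convex values. We have $\phi(x,y)\ge f(x)$, with equality at $y=h(x)$. Hence $\nabla f(x)\in S(x)$ wherever $f$ is differentiable, and so $\partial f\subset S$.

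Let $\gamma$ be an arc and put $\Gamma:=(\gamma,h\circ\gamma)$. For almost every $t$, both $\Gamma$ and $f\circ\gamma=\phi\circ\Gamma$ are differentiable at $t$. At such $t$,

$$\phi^\uparrow(\Gamma;\pm\Gamma')=\phi_\square(\Gamma;\pm\Gamma')=\pm(f\circ\gamma)'.$$

Thus $\langle P,\Gamma'\rangle=(f\circ\gamma)'$ for every $P\in\partial\phi(\Gamma)$. Taking $P=(p,0)$ gives (1.1). $\square$

For the converse we need to turn information along arcs into smooth functions. We use Smirnov's decomposition.

**THEOREM 2.2** ([11, Thms. A, C]). *Let $\xi$ be a finite $\mathbf R^n$-valued Borel measure supported in a compact set $V$. Suppose that its distributional divergence is a finite measure. Then there is a finite positive measure $\pi$ on the arcs in $V$ such that $\int\operatorname{length}(\gamma)\,d\pi<\infty$ and*

$$\int\langle p,d\xi\rangle=\int\!\!\int_0^1\langle p(\gamma(t)),\gamma'(t)\rangle\,dt\,d\pi(\gamma)$$

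*for every continuous $p:V\to\mathbf R^n$.*

**LEMMA 2.3.** *Let $D$ be conservative for $f$. Let $p^i:U\to\mathbf R^n$, $i\ge1$, be continuous and uniformly bounded on compact sets. Assume that*

$$\operatorname{dist}(p^i(x),\operatorname{aff}D(x))\to0\quad\text{for every }x\in U.$$

*Then for each gauge $\varepsilon$ there are a partition of unity $(\theta_i)$ and a smooth $g$ such that*

$$|g-f|\le\varepsilon,\qquad\Big|\nabla g-\sum_i\theta_ip^i\Big|\le\varepsilon .$$

*Proof.* Fix a closed ball $V\subset U$. Let $X:=C(V)\times C(V;\mathbf R^n)$, and let $X_0$ be the closure of $\{(g,\nabla g)\mid g\text{ smooth}\}$ in $X$. A functional vanishing on $X_0$ is a pair of measures $(\mu,\xi)$ on $V$ with $\operatorname{div}\xi=\mu$. Take $\pi$ as in Theorem 2.2. Then

$$\int g\,d\mu=-\int\big[g(\gamma(1))-g(\gamma(0))\big]\,d\pi$$

for smooth $g$, and by uniform approximation also for $g=f$. The value of the functional at $(f,p^i)$ is therefore

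$$\int\!\!\int_0^1\big[\langle p^i(\gamma),\gamma'\rangle-(f\circ\gamma)'\big]\,dt\,d\pi .$$

Identity (1.1) extends to all $p\in\operatorname{aff}D(\gamma(t))$, so the inner integral tends to zero for every arc. It is bounded by a constant times the length of the arc, so the double integral tends to zero too.

Thus $(f,p^i)\to0$ weakly in $X/X_0$. By Mazur's theorem, some convex combination of these pairs is as close to $X_0$ as we wish. This proves the assertion on $V$, with finitely many constant weights.

Now take a smooth partition of unity $(\chi_a)_{a\ge1}$ with supports in closed balls $V_a\subset U$. On $V_a$ choose $g_a$ and weights $\theta_{a,i}$ with errors at most

$$2^{-a}\min_{V_a}\varepsilon\,/\,(1+\sup|\nabla\chi_a|).$$

Put $g:=\sum_a\chi_ag_a$ and $\theta_i:=\sum_a\chi_a\theta_{a,i}$. The estimates follow from

$$\nabla g=\sum_a\chi_a\nabla g_a+\sum_a(g_a-f)\nabla\chi_a.\qquad\square\tag{2.2}$$

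**LEMMA 2.4.** *Let $\varphi$ be locally Lipschitzian on an open set $W$, and let $\varepsilon$ be a gauge on $W$. There is a smooth $\phi$ on $W$ with $|\phi-\varphi|\le\varepsilon$ and*

$$\nabla\phi(z)\in\operatorname{cl\,conv}\partial\varphi\big(W\cap(z+\varepsilon(z)B)\big)+\varepsilon(z)B\qquad(z\in W).$$

*Proof.* Glue sufficiently fine mollifications of $\varphi$ by a smooth partition of unity, and use (2.2) with $\varphi$ in place of $f$. $\square$

## 3. The main theorem and its corollary

We begin with the geometric lemma. Let $\mathcal Z$ be the space of nonempty compact convex sets $Z=-Z\subset B$ in $\mathbf R^n$. A map on $\mathcal Z$ is *isotone* if it is nondecreasing with respect to inclusion. In the application, $Q(Z)$ will enlarge the cross-section of a cylinder and $\ell(Z)$ will be its half-height.

**LEMMA 3.1.** *There are a constant $c\ge1$ and continuous isotone maps $\ell$ and $Q$ on $\mathcal Z$ with the following properties.*

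(a) *$1\le\ell(Z)\le c$, and $Q(Z)$ is a nonempty symmetric compact convex subset of $cB\cap\operatorname{span}Z$.*

(b) *For every $\eta>0$ there is $M>0$ such that, whenever $Z'\subset Z$ in $\mathcal Z$ and $u\in Z+Q(Z)$, some $u'\in MZ'$ satisfies*

$$\frac{\ell(Z')}{\ell(Z)}\,|\langle u-u',v\rangle|+\sigma_{Q(Z')}(v)\le\sigma_{Q(Z)}(v)+\eta|v|\quad\text{for all }v.\tag{3.1}$$

*Proof.* For $j\ge1$ put

$$\varepsilon_j:=2^{-j},\qquad\beta_j:=\frac{1-\varepsilon_j}{1+\varepsilon_j},\qquad\rho_j:=2^{2n+2-j},$$

$$\underline a_j:=\rho_j(\varepsilon_1\cdots\varepsilon_j)^{2n},\qquad\kappa_j:=\frac{\varepsilon_{j+1}\underline a_{j+1}}{2\rho_j}.$$

Note that $\varepsilon_1\underline a_1=1$. Starting from $M_1:=1$, choose $N_j\ge1$ and define $M_{j+1}$ so that

$$\frac{2nM_j}{\kappa_jN_j}\le(2N_j)^{-1/2},\qquad M_{j+1}:=\frac{M_j+N_j}{\kappa_j}.$$

For $Z\in\mathcal Z$ define

$$W_j(Z):=M_jZ\cap B,\qquad\nu_j(Z):=\frac2{\log(2N_j)}\log\frac{\operatorname{vol}(2B)}{\operatorname{vol}(Z+N_j^{-1}B)}.$$

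The maps $W_j$ and $-\nu_j$ are continuous and isotone, and $0\le\nu_j\le2n$. Set

$$a_j(Z):=\rho_j\prod_{i\le j}\varepsilon_i^{\nu_i(Z)},\qquad Q(Z):=\sum_ja_j(Z)W_j(Z),\qquad\ell(Z):=\prod_j\beta_j^{\nu_j(Z)-2n}.$$

Then $\underline a_j\le a_j\le\rho_j$. The series and the product converge uniformly, so $Q$ and $\ell$ are continuous and isotone, and (a) holds.

To prove (b), fix $Z'\subset Z$. Call an index $j$ *stable* if $W_j(Z)\subset N_jZ'+\kappa_jB$. The remainder in such a decomposition lies in $(M_j+N_j)Z\cap\kappa_jB$. Hence

$$W_j(Z)\subset N_jZ'+\kappa_jW_{j+1}(Z)\quad\text{if }j\text{ is stable}.\tag{3.2}$$

We claim that

$$\nu_j(Z')\ge\nu_j(Z)+1\quad\text{if }j\text{ is not stable}.\tag{3.3}$$

Indeed, separation gives $p\in W_j(Z)$ and a unit vector $v$ with $\langle p,v\rangle>N_j\sigma_{Z'}(v)+\kappa_j$. Therefore $\sigma_{Z'}(v)<1/N_j$ and $\sigma_Z(v)>\kappa_j/M_j$.

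Put $Y:=Z+N_j^{-1}B$ and $Y':=Z'+N_j^{-1}B$, and let $A$ be the $(n-1)$-dimensional volume of $Y\cap v^\perp$. By symmetry and the Brunn–Minkowski inequality, no parallel section of $Y$ is larger. Thus $\operatorname{vol}Y'\le4A/N_j$. Since $Y$ contains a double cone over its central section, $\operatorname{vol}Y\ge2A\kappa_j/(nM_j)$. It follows that $\operatorname{vol}Y'/\operatorname{vol}Y\le(2N_j)^{-1/2}$, which is (3.3).

Given $\eta$, choose $J\ge2$ with $2\sum_{j\ge J}\rho_j\le\eta$, and let $M:=\sum_{j<J}2\rho_jN_j$. Abbreviate $a_j(Z)$ and $W_j(Z)$ to $a_j$ and $W_j$. Write

$$u=w_1+\sum_je_j,\qquad e_j\in a_jW_j,\quad w_1\in Z\subset\varepsilon_1a_1W_1 .$$

Suppose that $w_j\in\varepsilon_ja_jW_j$, that $j<J$, and that $j$ is stable. Then $w_j+e_j\in2\rho_jW_j$. By (3.2),

$$w_j+e_j=u_j+w_{j+1},\qquad u_j\in2\rho_jN_jZ',\quad w_{j+1}\in\varepsilon_{j+1}a_{j+1}W_{j+1}.$$

Continue until the first $j$ that equals $J$ or is not stable. Put $u':=\sum_{i<j}u_i\in MZ'$ and $Q_{\ge j}:=\sum_{i\ge j}a_iW_i$. Then

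$$u-u'=w_j+\sum_{i\ge j}e_i\in(1+\varepsilon_j)Q_{\ge j}.$$

If $j=J$, then $|u-u'|\le\eta$, and (3.1) follows from isotonicity. Otherwise (3.3) gives $\ell(Z')/\ell(Z)\le\beta_j$ and $a_i(Z')\le\varepsilon_ja_i$ for all $i\ge j$. The left side of (3.1) is then at most

$$(1-\varepsilon_j)\sigma_{Q_{\ge j}}(v)+\sum_{i<j}a_i\sigma_{W_i}(v)+\varepsilon_j\sigma_{Q_{\ge j}}(v)=\sigma_{Q(Z)}(v).\qquad\square$$

**THEOREM 3.2.** *Let $U\subset\mathbf R^n$ be open, let $f:U\to\mathbf R$ be locally Lipschitzian, and let $D$ be a field on $U$. The following are equivalent.*

(a) *$D$ is conservative for $f$.*

(b) *There are a locally Lipschitzian $h:U\to\mathbf R$ and a locally Lipschitzian, weakly regular $\phi:U\times\mathbf R\to\mathbf R$ such that (1.2) holds and $D(x)\subset S(x)$ for all $x$, with $S$ as in (1.3).*

*When these hold, $\phi$ and $h$ can be chosen so that $\phi$ is smooth off the graph of $h$ and, for all $x$ and $y$,*

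$$\phi(x,y)\ge f(x)+\tfrac12|y-h(x)|,\qquad\operatorname{aff}S(x)=\operatorname{aff}D(x),\tag{3.4}$$

$$\partial(f-h)(x)\text{ is contained in a translate of }S(x).\tag{3.5}$$

*Proof.* Proposition 2.1 shows that (b) implies (a). Assume (a). Replacing $D$ by $\operatorname{conv}D$, we may suppose that its values are convex.

**Step 1: continuous enlargements of $D$.** Fix a gauge $r_1$ with $x+3r_1(x)B\subset U$ for all $x$. For a gauge $r\le r_1$, let $D[r](x)$ be the compact convex set with support function

$$v\mapsto\int_1^2m(x,t\,r(x),v)\,dt,$$

where

$$m(x,s,v):=\max\{\langle p,v\rangle\mid p\in D(x'),\ |x'-x|\le s\}.$$

The function $m$ is nondecreasing in $s$. For $x'$ near $x$, the number $m(x',s,v)$ lies between the numbers $m(x,s\pm|x-x'|,v)$. Dominated convergence therefore shows that $D[r]$ is continuous. Also, $D[r](x)$ decreases to $D(x)$ as $r(x)\downarrow0$.

Put $b(x):=1+2\max\{|p|\mid p\in D[r_1](x)\}$ and define

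$$Z[r]:=(D[r]-D[r])/b,\qquad\ell[r]:=\ell(Z[r]),$$

$$Q[r]:=b\,Q(Z[r]),\qquad E[r]:=D[r]+Q[r].$$

These maps are continuous in $x$ and nondecreasing in $r$. As $r(x)\downarrow0$, the sets $E[r](x)$ and the numbers $\ell[r](x)$ decrease to limits $E_\infty(x)$ and $\ell_\infty(x)\ge1$. By Lemma 3.1(a) and the continuity of $Q$,

$$D(x)\subset E_\infty(x)\subset\operatorname{aff}D(x).\tag{3.6}$$

**Step 2: the induction.** Let $\eta_k:=2^{-k}$. Fix a sequence $(v_k,\omega_k)$ in $B\times\{-1,1\}$ that has every point of this set as a cluster point. Start with $r_1$, $h_1:=0$ and $\delta_0:=1$.

Suppose that the gauges $r_k,\delta_{k-1}$ and the smooth function $h_k$ are given. Write $E_k,Q_k,\ell_k$ for $E[r_k],Q[r_k],\ell[r_k]$. Consider the cylinder

$$\Phi_k(x):=\{(p-s\nabla h_k(x),\,s)\mid p\in E_k(x),\ |s|\le\ell_k(x)\}.$$

Its support function is

$$H_k(v,t)=\sigma_{E_k}(v)+\ell_k\,|t-\langle\nabla h_k,v\rangle|.\tag{3.7}$$

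We make four choices, in order.

(i) Choose a smooth function $s_k$ with

$$\ell_k\le\omega_ks_k\le\ell_k+\frac{\eta_k}{1+|\nabla h_k|}.$$

Then $1\le|s_k|\le2c$. Choose a smooth gauge $\tau_k$ with

$$\tau_k(1+|\nabla s_k|)\le\eta_k,\qquad|\nabla\tau_k|\le\eta_k,\qquad\tau_k\le\frac{\delta_{k-1}}{16c}.$$

(ii) Let $\Lambda:=(c+1)^2b^2/\eta_k$, and let $p^i(x)$ be the point of $E[r_k/i](x)$ nearest to $\Lambda(x)v_k$. The map $p^i$ is continuous. Every $p\in E[r_k/i]$ satisfies

$$\langle p-p^i,v_k\rangle\le|p|^2/(2\Lambda)\le\eta_k .$$

By (3.6), Lemma 2.3 applies to $(p^i)$. It gives a continuous $p_k=\sum_i\theta_ip^i$ and a smooth $g_k$ such that

$$p_k\in E_k,\qquad\langle p_k,v_k\rangle\ge\sigma_{E_\infty}(v_k)-\eta_k,\tag{3.8}$$

and $|g_k-f|\le\tau_k$, $|\nabla g_k-p_k|\le\eta_k$. Define

$$\psi_k(x,y):=g_k(x)+s_k(x)(y-h_k(x)),$$

$$P_k:=(p_k-\omega_k\ell_k\nabla h_k,\ \omega_k\ell_k)\in\Phi_k .$$

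The choices in (i) give

$$|\nabla\psi_k(x,y)-P_k(x)|\le7\eta_k\quad\text{if }|y-h_k(x)|\le5\tau_k(x).\tag{3.9}$$

(iii) Choose a gauge $\alpha_k\le\min(\eta_k\tau_k,r_1)$ such that

$$|\nabla\psi_k(z')-\nabla\psi_k(z)|\le\eta_k\tag{3.10}$$

whenever $z=(x,y)$, $|y-h_k(x)|\le2$ and $|z'-z|\le\alpha_k(x)$. Then choose a smooth gauge $\delta_k\le\eta_k\alpha_k$ with $|\nabla\delta_k|\le\eta_k$.

(iv) Let $M$ correspond to $\eta_k/2$ in Lemma 3.1(b). Fix $i$ and put $r:=r_k/i$. At a point $x$, consider two conditions on a vector $q$:

$$\operatorname{dist}\big(q,\ D[r]+MbZ[r]\big)<1/i,\tag{3.11}$$

$$\frac{\ell[r]}{\ell_k}|\langle p_k-q,v\rangle|+\sigma_{Q[r]}(v)\le\sigma_{Q_k}(v)+\eta_kb|v|\quad\text{for all }v.\tag{3.12}$$

At a given $x_0$, pick $d\in D(x_0)$. Apply Lemma 3.1(b) with $Z=Z[r_k]$, $Z'=Z[r]$ and $u=(p_k-d)/b$. The vector $q:=d+bu'$ satisfies (3.11) with distance zero, and (3.12) with $\eta_k/2$ in place of $\eta_k$. By continuity, it satisfies both conditions near $x_0$. The conditions are convex in $q$, so a partition of unity gives a continuous $q^i$ satisfying them throughout $U$.

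By (3.11), the $q^i$ are uniformly bounded on compact sets. Their cluster points at $x$ lie in $D(x)+M(D(x)-D(x))\subset\operatorname{aff}D(x)$. Lemma 2.3 now gives $q_k=\sum_i\theta'_iq^i$ and a smooth $\tilde g_k$ with

$$|\tilde g_k-f|\le\delta_k/2,\qquad|\nabla\tilde g_k-q_k|\le\eta_k .$$

Choose a gauge $r_{k+1}$ such that $r_{k+1}(x)\le r_k(x)/(2i)$ whenever $\theta'_i(x)\ne0$. Monotonicity in $r$ and averaging in (3.12) yield

$$\frac{\ell_{k+1}}{\ell_k}|\langle p_k-q_k,v\rangle|+\sigma_{Q_{k+1}}(v)\le\sigma_{Q_k}(v)+\eta_kb|v|.\tag{3.13}$$

Complete the induction by setting

$$h_{k+1}:=h_k+(\tilde g_k-g_k)/s_k .$$

**Step 3: the limits.** We have $|h_{k+1}-h_k|\le2\tau_k$ and $\tau_{k+1}\le\tau_k/2$. Hence $h_k$ converges uniformly to a function $h$, and

$$|h-h_k|\le4\tau_k\le2 .$$

Since $\psi_k(x,y)=\tilde g_k(x)+s_k(x)(y-h_{k+1}(x))$, we also have

$$|\psi_k(x,h(x))-f(x)|\le\delta_k/2+8c\,\tau_{k+1}\le\delta_k .\tag{3.14}$$

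Differentiating the definition of $h_{k+1}$ gives

$$\big|\nabla h_{k+1}-\nabla h_k-(q_k-p_k)/s_k\big|\le4\eta_k .$$

Combine this with (3.7), (3.13) and $|s_k|\ge\ell_k\ge\ell_{k+1}$. The result is

$$H_{k+1}(v,t)\le H_k(v,t)+(b+4c)\eta_k|v|.$$

The continuous maps

$$\Psi_k:=\Phi_k+20c\,b\,\eta_kB$$

therefore decrease with $k$. Let $\Psi:=\bigcap_k\Psi_k$.

For $d\in D(x)$ we have $(d-\nabla h_k(x),1)\in\Psi_1(x)$. So the $\nabla h_k$ are uniformly bounded on compact sets, and $h$ is locally Lipschitzian.

Fix $x$. The functions $H_k$ converge to the support function $H$ of $\Psi(x)$. Since $r_k(x)\to0$, any cluster point $a$ of $\nabla h_k(x)$ satisfies

$$H(v,t)=\sigma_{E_\infty(x)}(v)+\ell_\infty(x)\,|t-\langle a,v\rangle|.$$

This formula determines $a$. Hence $\nabla h_k(x)$ converges to a vector $a(x)$, and

$$\Psi(x)=\{(p-s\,a(x),\,s)\mid p\in E_\infty(x),\ |s|\le\ell_\infty(x)\}.\tag{3.15}$$

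**Step 4: the function $\phi$.** Let $G$ be the graph of $h$. On $U\times\mathbf R$ define

$$\varphi_0:=f+|y-h|,\qquad\varphi_k:=\min\{\psi_k-2\delta_k,\ f+\tau_k\}\quad(k\ge1),$$

and put $\varphi:=\sup_{k\ge0}\varphi_k$. Since $\varphi_k\le\varphi_0+\eta_k$, the finite maxima converge uniformly to $\varphi$. By (3.14), $\varphi_k<\varphi_0$ on $G$ for $k\ge1$. Thus $\varphi=f$ on $G$, and for each $K\ge1$ the set

$$O_K:=\{\varphi_k<\varphi_0\text{ for all }1\le k<K\}$$

is an open neighborhood of $G$. Here $O_1=U\times\mathbf R$. We claim that

$$\varphi\text{ is locally Lipschitzian on }O_K,\text{ with }\nabla\varphi(x,y)\in\Psi_K(x)\text{ a.e. there}.\tag{3.16}$$

For $m\ge K$, the gradient of $f+|y-h_m|$ lies almost everywhere in $\Phi_m\subset\Psi_K$. Since (2.1) passes to limits,

$$\nabla\varphi_0\in\Psi_K\quad\text{a.e. on }U\times\mathbf R.\tag{3.17}$$

Now let $k\ge K$. Wherever $\varphi_k\ge\varphi_0$, we have $|y-h|\le\tau_k$ and so $|y-h_k|\le5\tau_k$. By (3.9), the gradient of $\psi_k-2\delta_k$ at such a point is within $9\eta_k$ of $P_k$. The gradient of $f+\tau_k$ is almost everywhere within $\eta_k$ of $(\nabla f,0)\in\Phi_k$. Both gradients therefore lie in $\Psi_k\subset\Psi_K$.

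The gradient of a finite maximum or minimum agrees almost everywhere with that of an active term. Hence the finite maxima satisfy (3.16), and so does their limit $\varphi$.

Apply Lemma 2.4 to $\varphi$ on $(U\times\mathbf R)\setminus G$, with

$$\varepsilon:=\tfrac12\min\{|y-h|,\ |y-h|^2,\ r_1\}.$$

Extend the resulting smooth function $\phi$ by $\phi:=f$ on $G$. Then (1.2) and the inequality in (3.4) hold. The function $\phi-\varphi$ is continuous and vanishes on $G$. Near any point of $G$, its local Lipschitz constants off $G$ are bounded. So $\phi$ is locally Lipschitzian.

Since $G$ is a null set, $\partial\phi$ can be computed from gradients off $G$ [5, Thm. 2.5.1]. By (3.16), Lemma 2.4 and the continuity of $\Psi_K$, we get $\partial\phi(x,h(x))\subset\Psi_K(x)$ for every $K$. Hence

$$\partial\phi(x,h(x))\subset\Psi(x).\tag{3.18}$$

**Step 5: weak regularity.** Off $G$ the function $\phi$ is smooth. Fix $z=(x,h(x))$ and a unit vector $w=(v,t)$. Pass to a subsequence along which $v_k\to v$ and

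$$\omega_k\,(t-\langle a(x),v\rangle)=|t-\langle a(x),v\rangle|.$$

By (3.8) and Step 3,

$$\liminf_k\,\langle P_k(x),w\rangle\ge H(w).$$

Put $\alpha_k:=\alpha_k(x)$ and $z_k:=z+\alpha_kw$. From (3.9), (3.10), (3.14) and the choice of $\delta_k$,

$$(\psi_k-2\delta_k)(z_k)\ge f(x)+\alpha_k\big(\langle P_k(x),w\rangle-13\eta_k\big).$$

Since $\tau_k(x)\ge\alpha_k/\eta_k$, we also have

$$(f+\tau_k)(x+\alpha_kv)\ge f(x)+\alpha_k\big(\eta_k^{-1}-O(1)\big).$$

Finally, $\varphi\ge\varphi_k$, and $|\phi(z_k)-\varphi(z_k)|=O(\alpha_k^2)$ because $h$ is locally Lipschitzian. Together with (3.18), these estimates give

$$\phi_\square(z;w)\ge H(w)\ge\phi^\uparrow(z;w).$$

Thus $\phi$ is weakly regular and $\partial\phi(z)=\Psi(x)$.

By (3.15), $S(x)=E_\infty(x)$. So (3.6) gives $D\subset S$ and the equality in (3.4). Applying (3.17) above the graph, for every $K$, gives $\partial(f-h)(x)\times\{1\}\subset\Psi(x)$. That is, $\partial(f-h)(x)\subset S(x)-a(x)$, which proves (3.5). $\square$

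**COROLLARY 3.3.** *A locally Lipschitzian $f:U\to\mathbf R$ is path differentiable if and only if it has the form (1.2), with $h$ and $\phi$ locally Lipschitzian and $\phi$ weakly regular. The same class results whether $y$ ranges over $\mathbf R$ or over any $\mathbf R^m$, $m\ge1$.*

*Proof.* Combine Proposition 2.1 with Theorem 3.2, adding variables on which $\phi$ does not depend if $m>1$. $\square$

*Remark* 3.4. Regularity cannot replace weak regularity here. Suppose that $\phi$ in (1.2) is regular, and let $z=(x,h(x))$. The difference quotients of $h$ are bounded. So every cluster value of $(f(x+tv)-f(x))/t$ as $t\downarrow0$ equals $\phi^\uparrow(z;(v,s))$ for some $s$. This value is at least $\sigma_{S(x)}(v)\ge f^\uparrow(x;v)$, and hence $f$ is regular. Thus the operation (1.2) produces nothing new from regular functions, while from weakly regular functions it produces all path differentiable ones.

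## 4. Application to closed sets

We first apply Theorem 3.2 to the zero function. Nondifferentiability results of the following kind are proved in [1] relative to a measure, and in [8, Thm. 1.9, Cor. 1.10] on cone unrectifiable sets. We also need strict differentiability in the remaining directions.

**PROPOSITION 4.1.** *Let $N$ be a conservative field for the zero function on $\mathbf R^n$. There is a path differentiable $h$ such that, at every $x$:*

(a) *if $v\perp N(x)$, then $\displaystyle\lim_{x'\to x,\ t\downarrow0}(h(x'+tv)-h(x'))/t$ exists;*

(b) *for all other $v$, the one-sided derivative $h'(x;v)$ does not exist.*

*Proof.* Apply Theorem 3.2 with $f=0$ and $D=N\cup(-N)$. By (3.4) and (3.5), $\partial h(x)$ lies in a translate of $\operatorname{span}N(x)$. So $\langle\cdot,v\rangle$ is constant on $\partial h(x)$ when $v\perp N(x)$, which gives (a). Every arc satisfies $\gamma'\perp N(\gamma)$ almost everywhere, so $\partial h$ is conservative for $h$.

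Suppose that $h'(x;v)=s$ exists, and put $z=(x,h(x))$. Since $\phi$ vanishes on the graph of $h$,

$$0=\phi_\square(z;(v,s))=\phi^\uparrow(z;(v,s))\ge\sigma_{D(x)}(v).$$

As $D(x)$ is symmetric, $v\perp N(x)$. $\square$

Let $T_C$ and $k_C$ denote the Clarke and Ursescu tangent cones of a set $C$ [14, (1.1), (6.2)]. Recall that $v\in k_C(x)$ means $\operatorname{dist}(x+tv,C)=o(t)$ as $t\downarrow0$, and that $T_C\subset k_C$. Call $C$ *weakly regular* if the two cones agree at each of its points.

**THEOREM 4.2.** *For a closed set $C\subset\mathbf R^n$ the following are equivalent.*

(a) *For every arc $\gamma$ in $\mathbf R^n$, $\gamma'(t)\in T_C(\gamma(t))$ for almost every $t\in\gamma^{-1}(C)$.*

(b) *For some locally Lipschitzian $h:\mathbf R^n\to\mathbf R$, the set $\hat C:=\{(x,h(x))\mid x\in C\}$ is weakly regular.*

*Proof.* Assume (b), and put $\Gamma:=(\gamma,h\circ\gamma)$. Let $t$ be a density point of $\gamma^{-1}(C)$ at which $\Gamma$ is differentiable. Then $\Gamma'(t)\in k_{\hat C}(\Gamma(t))=T_{\hat C}(\Gamma(t))$. The projection of $\hat C$ onto $C$ is a homeomorphism, so it maps Clarke tangents to Clarke tangents [14, Prop. 2.6]. This proves (a).

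Assume (a). For $x\in C$ let $N(x)$ be the intersection of $B$ with the limiting normal cone to $C$ at $x$, and elsewhere let $N(x):=\{0\}$. Then $N$ has closed graph, and

$$T_C(x)=\{v\mid\langle p,v\rangle\le0\text{ for all }p\in N(x)\}$$

by [10, Prop. 6.6, Thm. 6.28]. Applying (a) to an arc and to its reversal shows that $N$ is conservative for zero. Take $h$ from Proposition 4.1.

If $(v,s)\in k_{\hat C}(x,h(x))$, then $h'(x;v)=s$. By Proposition 4.1(b), $v\perp N(x)$, and so $v\in T_C(x)$. Proposition 4.1(a) and the Lipschitz property of $h$ now give $(v,s)\in T_{\hat C}(x,h(x))$. $\square$

In particular, Theorem 4.2 applies to epigraphs of lower semicontinuous functions.

## 5. Limitations: the role of the auxiliary variable

One might hope to obtain every path differentiable function from weakly regular functions of the original variables, using sums, products, maxima and minima. The following property of weakly regular functions prevents this.

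**LEMMA 5.1.** *Let $g:\mathbf R^2\to\mathbf R$ be locally Lipschitzian and weakly regular, with $\partial g(x)\subset\Lambda B$. Among any $k$ segments issuing from $x$ in distinct directions, one contains points $y_j\to x$ with*

$$\limsup_j\operatorname{diam}\partial g(y_j)\le2\pi\Lambda/k .$$

*Proof.* The faces of $\partial g(x)$ exposed by the $k$ directions have total length at most the perimeter of $\Lambda B$. So one direction $v$ exposes a face $F$ of length at most $2\pi\Lambda/k$.

Choose $t_j\downarrow0$ such that the quotients $\lambda_j:=(g(x+t_jv)-g(x))/t_j$ tend to $g^\uparrow(x;v)$. By Proposition 2.1 with $m=0$, the field $\partial g$ is conservative. Integrating (1.1), we find $y_j\in[x,x+t_jv]$ with $\langle p,v\rangle\ge\lambda_j$ for all $p\in\partial g(y_j)$. Since $\partial g$ has closed graph, all cluster points of the sets $\partial g(y_j)$ lie in $F$. $\square$

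**THEOREM 5.2.** *For $n\ge2$ there is a path differentiable function on $\mathbf R^n$ that cannot be written as $F(g_1,\dots,g_m)$, where the $g_i$ are locally Lipschitzian and weakly regular on $\mathbf R^n$, and $F$ is locally Lipschitzian with one-sided directional derivatives everywhere. In particular, it is not a finite linear combination of locally Lipschitzian weakly regular functions.*

*Proof.* Weak regularity passes to restrictions to a plane, so it suffices to treat $n=2$. We construct a compact set that contains many fans of segments and carries a nonzero conservative field for zero.

A *lifted segment* is a set $\Sigma\times\{s\}\subset\mathbf R^2\times\mathbf R$, where $\Sigma$ is a compact segment of slope $s$. Consider the pairs $(I,V)$ in which $I$ is a compact interval and $V$ is a closed disk, both with rational data, and

$$w_2-sw_1\ne0\quad\text{for all }s\in I,\ w\in V.$$

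Enumerate these pairs. For compact $J\subset\mathbf R^3$, let $\mu_{I,V}(J)$ be the supremum of the measure of

$$\{t\mid(\gamma(t),s)\in J\text{ for some }s\in I\}\tag{5.1}$$

over all arcs with $\gamma'\in V$ almost everywhere.

Suppose that $J$ is a finite union of lifted segments. Each function $\gamma_2-s\gamma_1$ with $s\in I$ is strictly monotone, so the set (5.1) is finite. Moreover,

$$\mu_{I,V}(J+\rho B)\to0\quad\text{as }\rho\downarrow0.\tag{5.2}$$

Otherwise there would be $\rho_j\downarrow0$ and admissible arcs whose sets (5.1) for $J+\rho_jB$ have measure bounded away from zero. A subsequence of the arcs converges uniformly to an admissible arc. By Fatou's lemma, its set (5.1) for $J$ has positive measure, a contradiction.

Let $J_1$ be one lifted segment and let $\rho_0:=1$. Given $J_k$, use (5.2) to choose $0<\rho_k\le\rho_{k-1}/2$ such that $\mu_{I,V}(J_k+2\rho_kB)<1/k$ for the first $k$ pairs. Take a finite $\rho_k$-dense subset of $J_k$. For each of its points $(x,s)$, add the lifts of $k$ segments issuing from $x$ with distinct slopes, chosen so that these lifts lie within $\rho_k$ of $(x,s)$. Call the result $J_{k+1}$.

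The compact set $J:=\operatorname{cl}\bigcup_kJ_k$ lies in every $J_k+2\rho_kB$. Hence $\mu_{I,V}(J)=0$ for all pairs. Let $E$ be the projection of $J$ on $\mathbf R^2$, and put

$$N(x):=\{0\}\cup\{(-s,1)\mid(x,s)\in J\}.$$

This field is conservative for zero. To see this, let $\gamma$ be a $C^1$ arc. Suppose that $(\gamma(t),s)\in J$ and $\gamma_2'(t)\ne s\gamma_1'(t)$. Then, for some pair $(I,V)$, we have $s\in I$ and $\gamma'\in V$ on a rational interval about $t$. Such parameters $t$ are therefore covered by countably many null sets. A general arc agrees with a $C^1$ arc, together with its derivative, outside a set of arbitrarily small measure. This proves the assertion.

Proposition 4.1 now gives a path differentiable $h$ that has no one-sided derivative in the direction $(0,1)$ at any point of $E$.

Let $g$ be locally Lipschitzian and weakly regular. For $\varepsilon>0$, the set $\{y\in E\mid\operatorname{diam}\partial g(y)<\varepsilon\}$ is open in $E$. It is dense by Lemma 5.1, because the centers of the fans added at stage $k$ are $3\rho_k$-dense in $E$. By Baire's theorem, any finitely many such functions $g_1,\dots,g_m$ are strictly differentiable at a common point of $E$. At that point $F(g_1,\dots,g_m)$ has all one-sided directional derivatives, so it is not $h$. $\square$

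Theorem 5.2 also shows why $\phi=f+|y-h|$ cannot serve in Theorem 3.2. If it were weakly regular, then both $f+h$ and $f-h$ would be weakly regular, and $f$ would be their average.

On the line there are no fans, and sums do suffice.

**PROPOSITION 5.3.** *A Lipschitzian path differentiable function $f$ on a bounded open interval $U$ is a sum of three Lipschitzian weakly regular functions.*

*Proof.* Choose uniformly bounded continuous functions $a_j\uparrow\min\partial f$ and $b_j\downarrow\max\partial f$. Then $w_j:=b_j-a_j$ tends to zero almost everywhere and in $L^1(U)$.

At each stage we have an index $j$ and bounded continuous functions $c_1,c_2,c_3$ with sum zero. Initially $j=1$ and all $c_\nu=0$. They define three intervals depending on $x$:

$$I_\nu:=c_\nu+[a_j/3-w_j,\ b_j/3+w_j],\qquad\nu=1,2,3.$$

The stages treat the six endpoints cyclically. Suppose that stage $k$ treats an endpoint $e$ of $I_\nu$. Choose $\alpha_k\in(0,1/k)$ so that $e$ varies by at most $1/k$ on $[x-\alpha_k,x+\alpha_k]$ whenever $\operatorname{dist}(x,\mathbf R\setminus U)\ge2/k$. Then choose $j'>j$ with $\|w_{j'}\|_1\le\alpha_k/k$.

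Replace $j$ by $j'$, and alter $c_\nu$ so that $e$ stays fixed. Subtract half of this alteration from each of the other two functions. The alteration has modulus at most $\frac43(w_j-w_{j'})$, so each new interval lies in the old one.

The intervals shrink almost everywhere to bounded measurable functions $u_\nu$. Since $f'/3+c_\nu\in I_\nu$ at every stage, these functions have sum $f'$. Let $g_\nu$ be primitives of the $u_\nu$ with sum $f$. The endpoints are continuous, so $\partial g_\nu(x)\subset I_\nu(x)$ at every stage.

For the endpoint $e$ treated at stage $k$, we have $\|u_\nu-e\|_1\le3\alpha_k/k$. For fixed $x$ and large $k$, the averages of $u_\nu$ over $[x,x+\alpha_k]$ and $[x-\alpha_k,x]$ are thus within $4/k$ of $e(x)$. The upper endpoints give $(g_\nu)_\square(x;1)\ge\max\partial g_\nu(x)$. The lower endpoints give $(g_\nu)_\square(x;-1)\ge-\min\partial g_\nu(x)$. Hence each $g_\nu$ is weakly regular. $\square$
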